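# Exact Cardinality Constrained Optimization in Expected Polynomial Time with a Fixed Number of Rows and Perturbed Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality constrained optimization problem is a linear program in bounded nonnegative variables, at most $K$ of which may be positive. It is NP-hard already with one row. We show that, for any fixed number of rows, it can be solved exactly in expected polynomial time once each upper bound is multiplied by an independent random factor close to 1. The objective, the matrix, and the right-hand side are fixed before the factors are drawn. They are not perturbed, and their signs and magnitudes are arbitrary. Perturbations of inverse polynomial relative size suffice, and nonnegative fixed charges are allowed. We also solve the portfolio version, with a fixed number of rows and risk factors, in polynomial time with high probability, provided that its nonzero buy-in thresholds and diagonal risk terms are perturbed as well. The exponent of this second algorithm is linear in the number of rows and factors, which is best possible under the randomized exponential time hypothesis.

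**Keywords:** cardinality constrained programming, mixed-integer programming, knapsack problem, smoothed analysis

## 1 Introduction

Let $N=\{1,\dots,n\}$, let $A$ be a rational $m\times n$ matrix, and let $u_1,\dots,u_n$ be positive. The *cardinality constrained optimization problem* (CCOP) is

$$\max\{cx:\ Ax\le b,\ \ 0\le x\le u,\ \ \text{at most $K$ of the $x_j$ are positive}\}.$$

De Farias and Nemhauser [8] proved that CCOP is NP-hard for $m=1$. After scaling all upper bounds to 1, they studied the polytope of one nonnegative row. Their experiments indicate that CCOP is better treated in its continuous variables than as a mixed 0-1 program, and they proposed negative coefficients and semi-continuous variables for further study.

We show that, for fixed $m$, the hardness depends on the precise values of the upper bounds, which that scaling hides. Whatever $A$, $b$, and $c$ are, almost every vector $u$ gives an easy instance. The continuity of the variables is essential to the proof.

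We work with the more general problem

$$\begin{aligned}\max\quad & cx-\|Gx\|^2-\sum_{j\in S}(f_j+d_jx_j^2)\\ & Ax\le b,\qquad S\subseteq N,\quad |S|\le K\\ & l_j\le x_j\le u_j\ \ (j\in S),\qquad x_j=0\ \ (j\notin S),\end{aligned}\tag{P}$$

where the data are rational and $f,d,l\ge0$. It contains Bienstock's portfolio problem [4] when the covariance matrix has the factor form $G^TG+\operatorname{diag}(d)$. We call (P) *linear* if $G$, $d$, and $l$ vanish. CCOP is the linear case with $f=0$.

Let $r$ be one plus the rank of the matrix obtained by stacking $A$ and $G$. In the linear case, $r\le m+1$. The *parameters of variable $j$* are $u_j$, together with $1/l_j$ if $l_j>0$ and $1/d_j$ if $d_j>0$. Increasing a parameter relaxes the problem. In the linear case the only parameters are the upper bounds.

A positive random variable $\xi$ is *$(\varepsilon,p)$-spread* if $\Pr[a\le\xi\le(1+\varepsilon)a]\le p$ for all $a>0$. Our assumptions are:

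1. $A,b,c,G,f,K$, and the positions of the zeros of $l$ and $d$, are arbitrary but fixed in advance.
2. The parameters are independent, rational, and $(\varepsilon,p)$-spread.
3. The algorithm is given $\varepsilon$ and a bound $L\ge2$ on the encoding length of every possible instance. The number $1/\varepsilon$ is an integer not exceeding $2^L$.

To *solve* (P) means to return an optimal solution of the instance that was drawn, or to report correctly that it is infeasible.

**Theorem 1** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, if (P) is linear and $p\le L^{-Cr}$, then a deterministic algorithm solves (P) for every outcome, in expected time $(L/\varepsilon)^{O(r)}$.*

For a concrete model, take any instance of CCOP with bounds $\bar u$, and a rational $0<\sigma\le1$. Let $L_0$ be their total encoding length, and put

$$u_j=\bar u_j\,(1+\sigma k_j2^{-B}),\qquad k_j \text{ independent and uniform in }\{0,\dots,2^B-1\}.\tag{1}$$

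**Corollary 1** *There is an absolute constant $C'$ such that, if $B\ge C'm\log L_0$, then CCOP with the bounds (1) can be solved in expected time $(L_0+B)^{O(m^2)}\sigma^{-O(m)}$.*

Allowing a small probability of failure gives a better exponent and covers all of (P).

**Theorem 2** *Under Assumptions 1–3, a deterministic algorithm with running time $(L/\varepsilon)^{O(r)}$ either solves (P) or reports failure. It fails with probability at most $L^{O(1)}p$, where the exponent is an absolute constant.*

Thus, if all parameters are perturbed as in (1) and $2^B\ge L^{O(1)}/\delta$, then (P) is solved with probability $1-\delta$ in time $(L/(\sigma\delta))^{O(r)}$.

The closest worst-case results are pseudo-polynomial or approximate. Bruckmeier, Hunkenschröder, and Weismantel [6] solve sparse least squares over a box in time that is polynomial, for fixed $m$, in the magnitudes of the data. Gondauri [10] gives a pseudo-polynomial algorithm for a sparse portfolio model with a fixed number of factors. Bienstock and Chen [5] treat a class that contains (P), and compute superoptimal points that may violate the rows slightly.

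The closest probabilistic results concern integer variables. Beier and Vöcking solved random 0-1 knapsack problems in expected polynomial time [2], and related smoothed to pseudo-polynomial complexity for binary problems [3]. This work was extended to general integers [18], to expected running times [17], and to perturbations that preserve zeros [7]. See also [9] for branch-and-bound on random 0-1 programs. In these smoothed models, individual coefficients of the objective or of the rows receive independent noise, measured against the largest coefficient.

Our model has much less randomness. It is a relative perturbation, a notion proposed by Spielman and Teng [20], and in the linear case it uses only $n$ random numbers. In the scaling of [8], it multiplies each whole column by one factor, so all ratios $c_j/a_{ij}$ and all linearly dependent sets of columns survive. The corresponding statement for 0-1 variables is not expected to hold. With $x_j\in\{0,u_j\}$, the problem $\max\{\sum x_j:\sum x_j\le b\}$ is a random subset sum problem, and hardness assumptions of this kind are used in cryptography [13].

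We use the following notation. The vector of parameters is $\rho$. For $R\subseteq N$, $\rho[R,a]$ results from multiplying the parameters of the variables in $R$ by $a$. The matrix obtained by stacking $c$, $A$, and $G$ is $V$, and its columns are $v_j$. Its rank is at most $r$.

We evaluate (P) only at vectors obtained from an outcome by multiplying each parameter by $1$, $(1+\varepsilon)^{\pm1}$, or $1+\varepsilon/n$. For fixed $S$, (P) is a convex quadratic program. It can be solved in polynomial time and, if feasible, has an optimal solution of polynomial size [14]. Hence there is an integer $\Lambda=L^{O(1)}$, depending only on $L$, such that at these vectors every feasible subproblem has

- an optimal value of absolute value less than $2^\Lambda$ and denominator at most $2^\Lambda$, and
- an optimal solution whose positive components satisfy $x_j\ge2^{-\Lambda}u_j$.

Let $z(S,\rho)$ be the larger of $-2^\Lambda$ and the optimal value for the set $S$. The value $-2^\Lambda$ thus stands for infeasibility, including the case $|S|>K$. For $M\subseteq N$ let

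$$z_M(\rho)=\max_{S\subseteq M}z(S,\rho).$$

This function is nondecreasing in $\rho$, and it does not depend on the parameters of variables outside $M$. Spreadness enters only through the next proposition.

**Proposition 1** *If $\xi$ is $(\varepsilon,p)$-spread, $g$ is nondecreasing, and $t\in\mathbb R$, then*

$$\Pr\big[g(\xi/(1+\varepsilon))<t\le g((1+\varepsilon)\xi)\big]\le2p.$$

**Proof** If two values $s,s'$ both satisfy the condition, then $g(s'/(1+\varepsilon))<g((1+\varepsilon)s)$, so $s'<(1+\varepsilon)^2s$. All such values therefore lie in one interval $[a,(1+\varepsilon)^2a]$. □

Section 2 constructs a relaxation that changes only the parameters. Section 3 uses it to prove Theorem 1, and Section 4 proves Theorem 2. Section 5 gives lower bounds, and Section 6 lists open questions.

## 2 Relaxing the Bounds

In this section we show that a slight increase of the parameters lets us match the optimal value, while the rows and the cardinality constraint hold exactly. Variables already committed to $S$ need no increase. The proof combines rounding and dynamic programming, as in Ibarra and Kim [12], with a basis of maximum volume, as in the barycentric spanners of [1].

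**Lemma 1** *Let $E,R\subseteq N$ be disjoint and let $\alpha\in\{\varepsilon,\varepsilon/n\}$. In time $(L/\varepsilon)^{O(r)}$, using no parameters of variables outside $E\cup R$, one can find a set $S$ with $E\subseteq S\subseteq E\cup R$ and*

$$z(S,\rho[R,1+\alpha])\ \ge\ \max\{z(S',\rho):E\subseteq S'\subseteq E\cup R\}.\tag{2}$$

**Proof** Put $Q=8n/\alpha$. An *option* is a pair $(j,s)$ such that $j\in R$, $s=u_j(1+1/Q)^{-k}$ for some $k\in\{0,\dots,\Lambda Q\}$, and $(1+1/Q)s\ge l_j$. Its vector is $sv_j$, and its cost is $f_j+d_js^2$.

Enumerate all sets $\{(i,s_i):i\in D\}$ of at most $r$ options with distinct indices and linearly independent vectors, including the empty set. For each of them, call an option $(j,s)$ with $j\notin D$ *admissible* if

$$sv_j=\sum_{i\in D}\gamma_i\,s_iv_i\qquad\text{for some }\gamma\in[-1,1]^D,$$

and give it the label $\lfloor Q\gamma\rfloor\in\mathbb Z^D$. A *selection* is a set of admissible options with distinct indices.

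Dynamic programming over the indices finds a cheapest selection for every possible size and sum of labels. There are at most $(n+1)(2nQ+1)^r$ such pairs. Each stored selection, with index set $T'$, gives a candidate $E\cup D\cup T'$. Return the candidate with the largest value of $z(\cdot,\rho[R,1+\alpha])$. The running time is as claimed.

To prove (2), we may assume that its right-hand side is attained by a feasible pair $(S^*,x^*)$, in which the positive components satisfy $x_j^*\ge2^{-\Lambda}u_j$. Since $f\ge0$, we may also assume that $S^*=E\cup T$ with $T=\{j\in R:x^*_j>0\}$. For $j\in T$ there is an option $(j,s_j)$ with

$$s_j\le x_j^*\le(1+1/Q)s_j .$$

Choose $D\subseteq T$ so that the vectors $s_iv_i$, $i\in D$, form a basis of maximum volume of the span of $\{v_j:j\in T\}$. By Cramer's rule, every $s_jv_j$ with $j\in T$ has coordinates in $[-1,1]$ in this basis. Hence the options indexed by $T-D$ form a selection. Let $\{(j,s'_j):j\in T'\}$ be the stored selection with the same size and sum of labels.

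In the chosen basis, each of the vectors

$$\sum_{j\in T-D}s_jv_j-\sum_{j\in T'}s_j'v_j\qquad\text{and}\qquad\sum_{j\in T}(x^*_j-s_j)v_j$$

has coordinates of absolute value at most $n/Q$. Therefore

$$\sum_{j\in T}x_j^*v_j=\sum_{j\in T'}s'_jv_j+\sum_{i\in D}(1+\eta_i)s_iv_i,\qquad|\eta_i|\le\alpha/4 .$$

Define $x'$ to equal $x^*_j$ on $E$, $s_j'$ on $T'$, $(1+\eta_i)s_i$ on $D$, and zero elsewhere. Then $Vx'=Vx^*$ and $|E\cup D\cup T'|=|S^*|$.

Since $\alpha\le1$, we have $(1+\alpha/4)^2\le1+\alpha$ and $(1-\alpha/4)(1+\alpha)\ge1+1/Q$. So on $D\cup T'$ the point $x'$ satisfies $l_j/(1+\alpha)\le x_j'\le(1+\alpha)u_j$. Moreover,

$$\sum_{j\in D\cup T'}\Big(f_j+\frac{d_j\,(x_j')^2}{1+\alpha}\Big)\le\sum_{j\in T}(f_j+d_js_j^2)\le\sum_{j\in T}\big(f_j+d_j(x_j^*)^2\big),$$

because the stored selection is a cheapest one. This proves (2). □

Lemma 1 alone does not identify an optimal solution, even when the bounds are random.

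**Example 1** Let $n=3$, $K=2$, and $u\in[1,2]^3$. Maximize $Wx_1+x_2+x_3$ subject to $-x_1+x_2+x_3\le1$, where $W$ is exponentially large. The optimal value is $Wu_1+\max\{u_2,u_3\}$. Relaxing $u_1$ adds $\alpha Wu_1$ to the bound, which dwarfs the difference between the sets $\{1,2\}$ and $\{1,3\}$. We must first establish that variable 1 is needed, and then stop relaxing it. □

In the linear case, a small increase of many bounds can be replaced by a larger increase of a few. Write

$$u^D=u[D,1+\varepsilon],\qquad\hat u^R=u[R,1+\varepsilon/n].$$

**Lemma 2** *Suppose (P) is linear, and let $M,R\subseteq N$. There is a set $D\subseteq R\cap M$ with $|D|\le r$ and $z_M(u^D)\ge z_M(\hat u^R)$.*

**Proof** We may assume that $z_M(\hat u^R)$ is attained by a feasible point $x$. Let $I=\{j:x_j>u_j\}\subseteq R\cap M$, and write $x_j=(1+\lambda_j)u_j$ for $j\in I$. Then $\sum_{j\in I}\lambda_j\le\varepsilon$. The linear program

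$$\min\Big\{\sum_{j\in I}\lambda'_j:\ \sum_{j\in I}\lambda_j'u_jv_j=\sum_{j\in I}\lambda_ju_jv_j,\ \lambda'\ge0\Big\}$$

has an optimal solution whose support $D$ has at most $r$ elements, and its components are at most $\varepsilon$. Replacing $x_j$ by $(1+\lambda_j')u_j$ for $j\in I$ preserves $Vx$ and the support of $x$. The new point satisfies the bounds $u^D$. □

## 3 Expected Polynomial Time

In this section (P) is linear. We first make its optimal solutions unique.

Replace $c$ by $c+(\omega,\omega^2,\dots,\omega^n)$, where $\omega=2^{-L^{O(1)}}$ depends only on $L$. The vertices of $\{x:Ax\le b,\ 0\le x\le u\}$ have polynomial size. So for small enough $\omega$, both $cx$ and $cx-\sum_{j:x_j>0}f_j$ take distinct values at distinct vertices, and strict inequalities between the original objective values of vertices are preserved.

The feasible region for each $S$ is a face of this polytope. It follows that, for every outcome $u$ and every $M\subseteq N$, the problem restricted to $M$ is either infeasible or has a unique optimal point. That point is optimal for the original objective. Being a vertex, it has at most $r-1$ components strictly between their bounds. We take $\Lambda$ to refer to the new objective.

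### 3.1 Critical Variables

As in the isolation lemma [15], we compare the solutions that may use variable $j$ with those that may not. The value of the latter is independent of $u_j$. Here, however, the optimal value can be flat or discontinuous in $u_j$, and different bounds can act on very different scales. We therefore measure the comparison against the local effect of $u_j$ itself.

Fix $M\subseteq N$ and $j\in M$. For $D\subseteq M-j$ with $|D|\le r$, let $g_{j,D}(s)$ be the value of $z_M$ at the vector $u^D$ with its $j$th component replaced by $s$. Put

$$\Delta_{j,D}=g_{j,D}\big((1+\varepsilon)u_j\big)-g_{j,D}\big(u_j/(1+\varepsilon)\big),$$

$$H_j=\{z_{M-j}(u^{D'}):D'\subseteq M-j,\ |D'|\le r\}.$$

Neither the function $g_{j,D}$ nor the set $H_j$ depends on $u_j$.

**Definition** *Variable $j$ is critical for $M$ if there are such a set $D$ and a value $h\in H_j$ with*

$$\Delta_{j,D}>0\qquad\text{and}\qquad|g_{j,D}(u_j)-h|\le r\Delta_{j,D}.\tag{3}$$

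**Lemma 3** *Conditionally on all bounds other than $u_j$, variable $j$ is critical for $M$ with probability at most*

$$\pi=2n^{2r}(3\Lambda+1)(4r+3)\,p.$$

**Proof** There are at most $n^{2r}$ pairs $(D,h)$. Suppose one of them satisfies (3). Since $2^{-2\Lambda}\le\Delta_{j,D}<2^{\Lambda+1}$, one of $3\Lambda+1$ powers of two, say $\tau$, satisfies $\tau\le\Delta_{j,D}<2\tau$. The interval

$$\big(\,g_{j,D}(u_j/(1+\varepsilon)),\ g_{j,D}((1+\varepsilon)u_j)\,\big]$$

has length at least $\tau$, so it contains a point $t=h+k\tau$ with $k\in\mathbb Z$. By (3), $|t-h|\le(r+1)\Delta_{j,D}<2(r+1)\tau$. Hence $|k|\le2r+1$. For each fixed $(D,h,\tau,k)$, Proposition 1 bounds the probability that the interval contains $t$ by $2p$. □

The next lemma is deterministic. It therefore applies to sets $R$ that an algorithm chooses after seeing $u$.

**Lemma 4** *Suppose that $R\subseteq M$ contains no variable that is critical for $M$. Then at least one of the following holds:*

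*(a) $z_{M-j}(\hat u^R)<z_M(u)$ for some $j\in R$;*

*(b) $z_M(\hat u^R)=z_M(u)$, and the optimal point $x^*$ for $M$, if there is one, has $x_j^*<u_j$ for all $j\in R$.*

**Proof** Let $\Delta$ be the largest $\Delta_{j,D}$ with $j\in R$, $D\subseteq R-j$, and $|D|\le r$. If $R=\emptyset$, let $\Delta=0$. Raising the bounds one at a time shows that

$$z_M(u)\le z_M(u^D)\le z_M(u)+r\Delta\qquad\text{for all }D\subseteq R,\ |D|\le r.\tag{4}$$

Suppose $\Delta=0$. Then (4) and Lemma 2 give $z_M(\hat u^R)=z_M(u)$. For $j\in R$ we have $\Delta_{j,\emptyset}=0$, so dividing $u_j$ by $1+\varepsilon$ leaves the optimal value unchanged. By uniqueness, $x_j^*\le u_j/(1+\varepsilon)$. Thus (b) holds.

Suppose now that $\Delta=\Delta_{j,D}>0$, and that $z_{M-j}(\hat u^R)\ge z_M(u)$. Lemma 2 gives a set $D'\subseteq R-j$ with $|D'|\le r$ such that $h=z_{M-j}(u^{D'})$ satisfies

$$z_M(u)\le h\le z_M(u^{D'}).$$

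By (4), both $h$ and $g_{j,D}(u_j)=z_M(u^D)$ lie in $[z_M(u),\,z_M(u)+r\Delta]$. So $j$ is critical, a contradiction. Thus (a) holds. □

### 3.2 Diving

The following procedure is a form of probing [19], with Lemma 1 in place of the LP bound. Its input is a set $M$, a set $J\subseteq M$, and the solution of the problem on $M-j$ for each $j\in J$.

DIVE$(M,J)$. Let $E=J$ and $R=M-J$. The incumbent is the best of the given solutions, with value $-2^\Lambda$ if there is none. Repeat the following round.

1. Compute $z(E\cup Y,u)$ for all $Y\subseteq R$ with $|Y|\le r-1$, and update the incumbent. If $R=\emptyset$, stop.
2. For each $j\in R$, apply Lemma 1 to $E$ and $R-j$ with $\alpha=\varepsilon/n$. The left-hand side of (2) is a number $\beta_j$ with
$$\max\{z(S,u):E\subseteq S\subseteq M-j\}\ \le\ \beta_j\ \le\ z_{M-j}(\hat u^R).\tag{5}$$
3. Choose $j\in R$ with the smallest $\beta_j$. Record $\beta_j$, and move $j$ from $R$ to $E$.

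The dive *succeeds* if the final incumbent value is at least every recorded number. It takes time $(L/\varepsilon)^{O(r)}$.

**Proposition 2** *A successful dive solves the problem on $M$. If no variable of $M-J$ is critical for $M$, then the dive succeeds.*

**Proof** Let $S\subseteq M$. If $S$ omits an element of $J$, its value is at most that of the initial incumbent. If $S=M$, it is evaluated in the last round. Otherwise, consider the first variable moved in Step 3 that $S$ omits. By (5), $z(S,u)$ is at most the number recorded in that round. This proves the first statement.

Now suppose that $M-J$ contains no critical variable, so that Lemma 4 applies in every round. In both of its cases, (5) shows that the recorded number is at most $z_M(u)$. It remains to show that the incumbent reaches $z_M(u)$.

This is clear if the problem on $M$ is infeasible. Otherwise let $S^*$ be the support of its optimal point $x^*$. If $J\not\subseteq S^*$, the initial incumbent is optimal. If $J\subseteq S^*$, consider the last round that starts with $E\subseteq S^*$.

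If $R=\emptyset$ in that round, Step 1 evaluates $E=S^*$. If not, the chosen variable $j$ is outside $S^*$, so $\beta_j\ge z_M(u)$ by (5). Since $\beta_j$ is smallest, (5) rules out case (a) of Lemma 4. By case (b), the components of $x^*$ in $S^*\cap R$ are strictly between their bounds. Hence $|S^*\cap R|\le r-1$, and Step 1 evaluates $S^*$. □

**Example 1 (Continued)** Without variable 1 the objective is at most 1, so the dive commits variable 1 first. From then on $u_1$ is not relaxed. If $u_2>(1+\varepsilon/3)u_3$, the dive next commits variable 2, finds the optimum, and succeeds. The accuracy needed does not depend on $W$. □

### 3.3 From High Probability to Expectation

Repeating a failed dive with smaller $\varepsilon$ would not suffice, since the cost grows like $\varepsilon^{-O(r)}$ while the failure bound falls at best like $\varepsilon$. We instead keep $\varepsilon$ fixed, and arrange that repeated failure needs several independent coincidences. Röglin and Teng [17] used this principle for perturbed linear objectives.

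SOLVE$(M,q)$. If $q=0$, fail. Otherwise run SOLVE$(M-j,q-1)$ for each $j\in M$, and let $J$ be the set of those $j$ for which it succeeds. Return the outcome of DIVE$(M,J)$.

**Proof of Theorem 1** Run SOLVE$(N,q)$ for $q=1,2,\dots$ until it succeeds. By Proposition 2 and induction, the answer is correct. Also by induction, SOLVE$(M,q)$ always succeeds when $q>|M|$, because then $J=M$. So the algorithm terminates for every outcome.

If SOLVE$(M,q)$ fails and $q\ge1$, Proposition 2 gives a variable $j$ that is critical for $M$ and for which SOLVE$(M-j,q-1)$ fails. The latter event is determined by the bounds of the variables in $M-j$. By Lemma 3,

$$\Pr[\text{SOLVE}(M,q)\text{ fails}]\le\pi\sum_{j\in M}\Pr[\text{SOLVE}(M-j,q-1)\text{ fails}].$$

Hence SOLVE$(N,q)$ fails with probability at most $(n\pi)^q$.

If $C$ is large enough, then $p\le L^{-Cr}$ implies $n(n+1)\pi\le1/2$. The call SOLVE$(N,q)$ performs at most $(n+1)^{q-1}$ dives, and it is made with probability at most $(n\pi)^{q-1}$. The expected total number of dives is therefore at most $\sum_{q\ge1}2^{-(q-1)}=2$. □

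**Proof of Corollary 1** An interval $[a,(1+\varepsilon)a]$ contains at most $1+2^{B+1}\varepsilon/\sigma$ of the values in (1). So the bounds are $(\varepsilon,p)$-spread with $p=2\varepsilon/\sigma+2^{-B}$.

Take $L=(L_0+B)^{C_0}$ and $1/\varepsilon=\lceil4L^{Cr}/\sigma\rceil$, where the constant $C_0$ is large enough for Assumption 3 to hold. For large enough $C'$ we have $2^B\ge2L^{Cr}$, and so $p\le L^{-Cr}$. Apply Theorem 1 with $r\le m+1$. □

## 4 Semi-Continuous Variables and Quadratic Objectives

In this section we treat the general problem (P). We control the dependence of $R$ on the random data by bisecting the objective value. This makes Lemma 2 unnecessary and avoids the factor $n^{2r}$ of Lemma 3.

**Proof of Theorem 2** Write $\zeta_0=z_N$, and $\zeta_j=z_{N-j}$ for $j\in N$. The algorithm maintains a number $\tau$, a number $\theta\in-2^\Lambda+\tau\mathbb Z$, and a set $R$ such that

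$$\theta\le\zeta_0(\rho)<\theta+\tau,\qquad R=\{j\in N:\zeta_j(\rho)\ge\theta\}.\tag{6}$$

Initially $\theta=-2^\Lambda$, $\tau=2^{\Lambda+1}$, and $R=N$. By (6), every set $S$ with $z(S,\rho)\ge\theta$ contains $E=N-R$.

In one stage, put $t=\theta+\tau/2$ and $\rho^\pm=\rho[R,(1+\varepsilon)^{\pm1}]$. For each $i\in R\cup\{0\}$, apply Lemma 1 twice to $E$ and $R-i$, with $\alpha=\varepsilon$. The call at $\rho$ returns a set $S^+$, and the call at $\rho^-$ returns a set $S^-$.

- If $z(S^+,\rho^+)<t$, then $\zeta_i(\rho)<t$.
- If $z(S^-,\rho)\ge t$, then $\zeta_i(\rho)\ge t$, and $S^-$ is a witness.
- If neither holds, report failure.

If $\zeta_0(\rho)\ge t$, replace $\theta$ by $t$ and $R$ by $\{i\in R:\zeta_i(\rho)\ge t\}$. In either case halve $\tau$. This preserves (6).

After $3\Lambda+2$ stages, $\tau<2^{-2\Lambda}$, so $[\theta,\theta+\tau)$ contains only one possible value. The last witness for $i=0$ is then optimal. If there was no such witness, (P) is infeasible. The running time is $(L/\varepsilon)^{O(r)}$.

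Suppose the test for $i$ reports failure. Then $\zeta_i(\rho^+)\ge t$. By Lemma 1, all sets that contain $E$ and omit $i$ have value below $t$ at $\rho^-$. Sets that do not contain $E$ have value below $\theta$ even at $\rho$. Therefore

$$\zeta_i(\rho^-)<t\le\zeta_i(\rho^+).$$

Pass from $\rho^-$ to $\rho^+$ by changing one parameter at a time, in a fixed order. For some parameter $\rho_\nu$, belonging to a variable $j\in R$, the change takes $\zeta_i$ from below $t$ to at least $t$.

Fix the stage, $i$, and $\nu$, and condition on all parameters other than $\rho_\nu$. When $j\in R$, (6) gives

$$\theta\le\zeta_j(\rho)\le\zeta_0(\rho)<\theta+\tau.$$

So $\theta$ is obtained by rounding $\zeta_j(\rho)$ down to the grid of that stage. Since $\zeta_j$ does not depend on $\rho_\nu$, the conditioning determines $\theta$ and $t$.

For this $\theta$, the set $\{k\in N:\zeta_k(\rho)\ge\theta\}$ contains $j$ and can only grow as $\rho_\nu$ increases. Hence there are at most $n$ possibilities for $R$. For each of them, Proposition 1 bounds the probability of the crossing at $\nu$ by $2p$.

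There are $3\Lambda+2$ stages, $n+1$ values of $i$, and at most $3n$ parameters. The probability of failure is thus at most $6n^2(n+1)(3\Lambda+2)p$. □

Outside Lemma 1, the only property of the constraint $|S|\le K$ that we used is that it is preserved under taking subsets. Both theorems therefore remain true if we add cardinality constraints on any number of disjoint groups of variables, such as special ordered sets of type I. The dynamic program then processes one group at a time, with one extra counter for the current group.

## 5 Lower Bounds

In this section we show that the dependence on the number of rows cannot be removed, and that one common random factor is not enough. The first construction adapts the Vandermonde reduction of Guruswami and Vardy [11]. The $k$-SUM problem asks whether some $k$ of the integers $a_1,\dots,a_n$ sum to zero.

**Proposition 3** *From an instance of $k$-SUM with $k\ge2$, one can construct in polynomial time a CCOP with $2k+2$ rows such that, for every choice of upper bounds that are all at least 1, it is feasible if and only if the answer is yes.*

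**Proof** The integers $t_j=(kn+1)a_j+j$ are distinct. A set of $k$ of them has its sum in $[0,kn]$ if and only if the corresponding $a_j$ sum to zero. Take variables $x_j^+,x_j^-$, write $y_j=x_j^+-x_j^-$, let $K=k$, and impose

$$\sum_jt_j^{\,i}y_j=0\quad(0\le i\le k-2),\qquad\sum_jt_j^{\,k-1}y_j=1,\qquad0\le\sum_jt_j^{\,k}y_j\le kn.$$

Since Vandermonde matrices are nonsingular, the support $S$ of a feasible $y$ has exactly $k$ elements. On any such set, the equations have the unique solution $y_j=1/\prod_{h\in S-j}(t_j-t_h)$. This solution satisfies $|y_j|\le1$ and $\sum_jt_j^ky_j=\sum_{j\in S}t_j$. □

Pătraşcu and Williams [16] proved that an $n^{o(k)}$ algorithm for $k$-SUM, with $k<n^{0.99}$ and numbers of $O(k\log n)$ bits, gives a subexponential algorithm for 3-SAT. Suppose that CCOP with the bounds (1) could be solved with probability $1/2$ in time $L^{o(m)}$, even for $\sigma=1$. Drawing the bounds ourselves in Proposition 3 would give a randomized subexponential algorithm for 3-SAT. So the exponent $O(r)$ in Theorem 2 is optimal up to a constant factor, under the randomized exponential time hypothesis.

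**Proposition 4** *CCOP with two equations is NP-hard when all upper bounds equal $\lambda$, whatever the rational number $\lambda>0$ is.*

**Proof** Let $K=k+1$, and maximize $x_0$ subject to $\sum_{j\in N}x_j=kx_0$ and $\sum_{j\in N}a_jx_j=0$. The value $\lambda$ requires exactly $k$ other variables at their upper bounds. It is therefore attained if and only if some $k$ of the $a_j$ sum to zero, which is NP-hard to decide when $k$ is part of the input. □

Finally, positive coefficients $d_j$ cannot be left unperturbed in Theorem 2 unless NP has randomized polynomial algorithms. Bienstock and Chen [5] prove that minimizing $\sum x_j^2$ under two equations and a cardinality constraint is NP-hard. Their reduction is unaffected by adding $0\le x\le u$ for any $u\ge1$.

## 6 Further Research

The running times above are polynomials of high degree, and we make no claim about practical performance. The following questions remain open.

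- Can the right-hand side be chosen after the bounds are drawn? In particular, for fixed $m$ and random $u$, does a polynomial number of supports suffice for all $b$?
- Can the exponent $O(m^2)$ in Corollary 1 be reduced to $O(m)$?
- Can the quadratic problem also be solved in expected polynomial time?
- Does branch-and-cut in the continuous variables, with the inequalities of [8] or others, have polynomial expected size in this model?
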